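# Distribution-Free Lower Bounds for Tail Probabilities of the Sample Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the probability that the sample variance of i.i.d. observations is at most $(1-t)\sigma^2$, assuming only a finite variance $\sigma^2>0$. For every sample size and $0\le t\le 1/16$, the symmetric Bernoulli law minimizes this probability up to an absolute constant factor, and we express the order of the minimum through a Hoeffding function. For $t=y/n$ with $y\ge0$, the infimum over all laws tends to $\mathbb P\{\chi_1^2\ge 1+y\}$. No information about the distribution can push an upper bound below these levels.

## 1. Introduction and Results

Consider $n\ge2$ independent copies $X_1,\dots,X_n$ of a random variable $X$ with mean $\mu$ and variance $0<\sigma^2<\infty$. With $\overline X$ the sample mean, put

$$\widehat\sigma^2=\frac1{n-1}\sum_{i=1}^n(X_i-\overline X)^2,\qquad T=\sigma^2-\widehat\sigma^2 .$$

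We study $\mathbb P\{T\ge t\sigma^2\}$, the tail needed for upper confidence bounds on $\sigma^2$. By $\eta$ we denote a standard normal variable, with distribution function $\Phi$ and density $\varphi$. The letters $c,C$ stand for positive absolute constants, which may change from line to line.

This section states and discusses the results. Section 2 solves an extremal problem for the possible limit laws of $T$, and Section 3 deduces the theorems.

The known bounds use the function of Hoeffding [1],

$$H(x;p)=\Big(1+\frac{qx}{p}\Big)^{-qx-p}(1-x)^{qx-q},\qquad q=1-p .$$

Bentkus and van Zuijlen [2] proved that if $\omega=\mathbb E(X-\mu)^4\le\omega_0$, then

$$\mathbb P\{T\ge t\sigma^2\}\le H^{[n/2]}(t;p),\qquad p=\frac{\sigma^4+\omega_0}{3\sigma^4+\omega_0}. \tag{1.1}$$

For $0\le X\le1$ they derived a series of bounds that improve as more is known about $X$. Further concentration results for bounded $X$ are in [3, 4].

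The quality of (1.1) is tested in [2] against two limit theorems. If $\sigma^4<\omega<\infty$, then $\sqrt n\,T$ is asymptotically normal with variance $\omega-\sigma^4$. In the exceptional case $\omega=\sigma^4$, that of a symmetric Bernoulli law,

$$\lim_{n\to\infty}\mathbb P\{nT\ge y\sigma^2\}=\mathbb P\{\eta^2-1\ge y\}. \tag{1.2}$$

Both statements concern a fixed law and give no information for a given $n$. We consider instead

$$P_n(t)=\inf_X\mathbb P\{T\ge t\sigma^2\},$$

with the infimum over all laws satisfying $0<\sigma^2<\infty$. Every upper bound for the tail is at least $P_n(t)$, whatever it assumes about $X$. Let $P_n^*(t)$ be the value of $\mathbb P\{T\ge t\sigma^2\}$ for a symmetric Bernoulli law.

**Theorem 1.1.** *For all $n\ge2$ and $0\le t\le1/16$,*

$$\frac{c\,H^n(\sqrt t;1/2)}{\sqrt{1+nt}}\le P_n(t)\le P_n^*(t)\le\frac{C\,H^n(\sqrt t;1/2)}{\sqrt{1+nt}}. \tag{1.3}$$

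*In particular, in this range every law with $0<\sigma^2<\infty$ satisfies $\mathbb P\{T\ge t\sigma^2\}\ge cP_n^*(t)$.*

On the scale $t=y/n$ the comparison holds asymptotically with constant one.

**Theorem 1.2.** *For every $y\ge0$,*

$$\lim_{n\to\infty}\ \inf_X\mathbb P\{nT\ge y\sigma^2\}=\mathbb P\{\eta^2-1\ge y\}. \tag{1.4}$$

*The relation fails for every $y<0$.*

Thus the exceptional limit (1.2) is the lower envelope of all tails exactly when $y\ge0$. The case $y=0$ reads

$$\lim_{n\to\infty}\ \inf_X\mathbb P\{\widehat\sigma^2\le\sigma^2\}=\mathbb P\{|\eta|\ge1\}=0.3173\ldots \tag{1.5}$$

As an application in the manner of [5], take the least of the sample variances of eight independent samples of size $n$. This is a lower confidence bound for $\sigma^2$. Its worst-case coverage over all laws with finite variance tends to $1-\mathbb P\{|\eta|<1\}^8>0.95$.

*Remark 1.3.* Simple examples show the limits of these statements.

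(i) Some restriction on $t$ is needed in (1.3). For normal $X$, Chernoff's bound gives $\mathbb P\{T\ge0.9\sigma^2\}\le(e^{0.9}/10)^{(n-1)/2}\le0.496^{\,n-1}$, whereas $H(x;1/2)\ge1/2$ on $[0,1]$.

(ii) The constant in (1.5) is not a bound for each $n$. If $n=4$ and $X$ is Bernoulli with parameter $p\neq1/2$, then $\mathbb P\{T\ge0\}=p^4+(1-p)^4$, which can be close to $1/8$.

(iii) The other tail has no distribution-free lower bound, since $\mathbb P\{T\le0\}\le np$ for a Bernoulli law.

(iv) Neither has the linear statistic $n^{-1}\sum(X_i-\mu)^2$. If $X$ is symmetric on $\{-1,0,1\}$ and $\mathbb P\{X=0\}=p>0$, this statistic is at most $\sigma^2$ with probability at most $np$.

The closest earlier result known to us is Feige's inequality [6]. Its sharp form says that a sum of $n$ independent nonnegative variables with unit means is less than $n+\delta$ with probability at least $\min\{\delta/(1+\delta),1/e\}$, for $\delta>0$. The case $\delta=1$ was proved by Fu et al. [7] and Nie and Wei [8], and the general case by Ling [9]. Applied to $(X_i-\mu)^2/\sigma^2$, it bounds the probability that $\widehat\sigma^2<\sigma^2(n+\delta)/(n-1)$. These thresholds all exceed $\sigma^2$. By (iv), an argument that discards the nonlinear part of $T$ cannot even show that $P_n(0)>0$.

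Section 2 borrows two ideas from this recent work. Inserting one step at a time into a chain, with weights that are nonnegative by log-concavity, comes from Vlassis and Thomas [10]. Lemma 2.3 is a Poisson version of that device. Combining it with an inequality of Grünbaum type [11] follows [7, 8]. The change of measure in Section 3 is the classical one of Cramér and of Bahadur and Ranga Rao [12].

### Conclusions

The smallest bound that (1.1) can give is $H^{[n/2]}(t;1/2)$. For $0\le t\le1/16$, the most that any method or additional assumption can achieve is to replace $[n/2]$ by $n$, replace $t$ by $\sqrt t$, and gain a factor of order $(1+nt)^{-1/2}$. The symmetric Bernoulli law attains this. We do not claim that $1/16$ is the largest admissible range, and our proof gives no numerical value for $c$ in (1.3).

## 2. Sharp Lower Bounds for Perturbations of the $\chi^2$ Law

Put $\ell(z)=\min\{z^2,|z|\}$. For a finite measure $\rho$ on the compact interval $[-\infty,1]$, let $L_\rho$ be a random variable, independent of $\eta$, with

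$$\log\mathbb Ee^{i\theta L_\rho}=\int\frac{e^{i\theta z}-1-i\theta z}{\ell(z)}\,\rho(dz). \tag{2.1}$$

The integrand is extended by continuity, so it equals $-\theta^2/2$ at $0$ and $i\theta$ at $-\infty$. Thus $L_\rho$ is infinitely divisible, with jumps at most $1$ and mean $\rho(\{-\infty\})\ge0$. Its law depends continuously on $\rho$ in the weak topology.

**Proposition 2.1.** *For all such $\rho$, all $a\in\mathbb R$ and all $x\ge1$,*

$$\mathbb P\{\eta^2+2a\eta+L_\rho\ge x\}\ge\mathbb P\{\eta^2\ge x\}.$$

We need three lemmas. Below, $\xi,\xi_1,\xi_2,\dots$ are independent standard exponential variables. Recall that log-concavity of densities is preserved by convolution and passes to survival functions.

**Lemma 2.2.** *If $Z$ has mean zero and a log-concave density, and $r\ge6/13$, then $\mathbb E\Phi(Z-r)\ge\Phi(-r)$.*

*Proof.* We have

$$\frac{\mathbb E\Phi(Z-r)-\Phi(-r)}{\varphi(r)}=\int\big(\mathbb P\{Z>u\}-\mathbb I\{u<0\}\big)e^{ru-u^2/2}\,du .$$

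The bracket has the sign of $u$, so the integral increases with $r$. Hence we may take $r=6/13$. By adding a small independent normal variable, we may also assume that the density of $Z$ is smooth and positive on $\mathbb R$. Then $Z=\chi(\xi)$ in law, where $\chi:(0,\infty)\to\mathbb R$ is a concave increasing bijection.

For $d>0$ let $\chi_d$ be the affine function agreeing with $\chi$ at the two points $e_\pm=\chi^{-1}(r\pm d)$. As $d\to0$ it tends to a tangent of $\chi$, whose value at $1$ is at least $\chi(1)>\mathbb E\chi(\xi)=0$. As $d\to\infty$,

$$\chi_d(1)=r-d+2d\,\frac{1-e_-}{e_+-e_-}\to-\infty .$$

Choose $d$ with $\chi_d(1)=0$. Then $Z'=\chi_d(\xi)=(\xi-1)/\lambda$ for some $\lambda>0$.

The function $\Phi(u-r)-\varphi(d)u$ increases on $[r-d,r+d]$ and decreases on the two complementary half-lines. If $e_-\le\xi\le e_+$, then $r-d\le Z'\le Z\le r+d$. Otherwise $Z\le Z'$, and both lie in the same half-line. Since $\mathbb EZ=\mathbb EZ'$, we obtain

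$$\mathbb E\Phi(Z-r)\ge\mathbb E\Phi(Z'-r)=\mathbb E\min\{1,e^{\lambda(\eta-r)-1}\}\overset{\rm def}=J(\lambda).$$

Write $A=\exp\{\lambda^2/2-r\lambda-1\}$, $w=r+1/\lambda$ and $z=w-\lambda$. Then $J=A-R$, where

$$R=\mathbb E\big(e^{\lambda(\eta-r)-1}-1\big)_+=A\Phi(-z)-\Phi(-w)$$

increases with $\lambda$. At $\lambda=2/3$ we have $A<0.33775$, $\Phi(-z)=\Phi(-101/78)<0.0977$ and $\Phi(-w)=\Phi(-51/26)>0.0249$, so $R<0.0081$. For all $\lambda$ we have $A\ge e^{-1-r^2/2}>0.3307$. Therefore

$$J(\lambda)>0.3226>\Phi(-r)=0.3222\ldots,\qquad 0<\lambda\le2/3 .$$

For $\lambda\ge2/3$, differentiation and the identity $\varphi(w)=A\varphi(z)$ give

$$J'=A(\lambda-r)k,\qquad k=\Phi(z)-\frac{\varphi(z)}{\lambda-r},\qquad k'=\frac{r\varphi(z)(\lambda-2/3)(\lambda-3/2)}{\lambda^3(\lambda-r)^2}.$$

So $k$ first decreases and then increases to $k(\infty)=0$. Hence $J'$ can change sign only from plus to minus, and $J\ge\min\{J(2/3),J(\infty)\}=\Phi(-r)$. □

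Fix a finite set $B\subset(0,\infty)$. For a sequence $\beta=(\beta_1,\beta_2,\dots)$ in $B$, put

$$s_k=\sum_{j\le k}\beta_j,\qquad G_k=\sum_{j\le k}\beta_j\xi_j,\qquad p_k(u)=\mathbb P\{G_k\le u<G_{k+1}\},\qquad k\ge0 .$$

Let $f_k$ be the density of $G_k$ for $k\ge1$, and set $f_0=0$. For $u>0$,

$$p_k=\beta_{k+1}f_{k+1},\qquad p_k'=f_k-f_{k+1}. \tag{2.2}$$

**Lemma 2.3.** *Let $N$ be compound Poisson with jumps in $B$ and mean $m>0$. If $\Psi:[0,\infty)\to[0,1]$ tends to zero at infinity, then*

$$\mathbb E\Psi(N)\ge\inf_\beta\sum_{k\ge0}\Psi(s_k)p_k(m).$$

*Proof.* By uniform approximation we may assume that $\Psi$ has bounded support. Write $N=N_m$, where the compound Poisson process $N_u$ has jumps $b\in B$ at rates $w_b/b$, and $\sum w_b=1$. Set

$$v(u,s)=\mathbb E\Psi(s+N_{m-u}),\qquad F_\beta(u)=\sum_kv(u,s_k)p_k(u).$$

Only finitely many different functions $F_\beta$ occur, and $F_\beta(0)=\mathbb E\Psi(N)$. It suffices to show that $\min_\beta F_\beta$ is nonincreasing. For this we prove that $F_\beta'(u)\le0$ whenever $\beta$ attains the minimum at $u\in(0,m)$. We suppress the argument $u$.

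Fix $b\in B$ and let $g_k$ be the density of $G_k+b\xi$. Put $\pi_k=f_{k+1}/(bg_{k+1})$ and $\pi_{-1}=0$. Since $f_{k+1}$ is log-concave, $f_{k+1}(u-y)/f_{k+1}(u)$ is nondecreasing in $u$ for $y>0$. Hence so is its average $f_{k+2}/f_{k+1}$. It follows that

$$\frac1{\pi_k}=\int_0^ue^{-y/b}\,\frac{f_{k+1}(u-y)}{f_{k+1}(u)}\,dy$$

is nonincreasing in $k$. Thus $\pi_k\ge\pi_{k-1}$.

Let $\beta^j$ be $\beta$ with $b$ inserted after the first $j$ entries. By (2.2),

$$F_{\beta^j}-F_\beta=v(s_j)\,bg_j+\sum_{k\ge j}\big[v(s_k+b)\beta_{k+1}g_{k+1}-v(s_k)p_k\big].$$

Multiply by $\pi_j-\pi_{j-1}$ and sum over $j\ge0$. The coefficient of $v(s_k+b)$ is $p_k/b$, and that of $v(s_k)$ is $\pi_k(bg_k-p_k)-f_k$. Now

$$bg_k+\beta_{k+1}g_{k+1}=\mathbb P\{G_k\le u<G_{k+1}+b\xi\}=p_k+bg_{k+1}.$$

So the second coefficient equals $(1-\beta_{k+1}/b)f_{k+1}-f_k=-p_k'-p_k/b$. For a minimizing $\beta$ we get

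$$0\le\sum_j(\pi_j-\pi_{j-1})(F_{\beta^j}-F_\beta)=\sum_k\Big[\frac{v(s_k+b)-v(s_k)}{b}\,p_k-v(s_k)p_k'\Big].$$

Average over $b$ with weights $w_b$. Since $\partial_uv(s)=-\sum_bw_b[v(s+b)-v(s)]/b$, the right side becomes $-F_\beta'$. □

**Lemma 2.4.** *Let $r\ge6/13$ and $s>0$. If $3rs\ge1$ or $\rho((0,1])=0$, then*

$$\mathbb E\Phi(L_\rho/s-r)\ge\Phi(-r). \tag{2.3}$$

*If $\rho((0,1])=0$ and $\rho\neq0$, then also $\mathbb P\{L_\rho>0\}\ge\Phi(-6/13)$.*

*Proof.* In proving (2.3) we may assume, by continuity, that $\rho$ has finite support not containing $0$ or $-\infty$. Then $L_\rho=L^++L^-$, where the summands are independent centered compound Poisson variables with positive and negative jumps, respectively.

*Positive jumps.* Suppose that $\kappa=\rho((0,1])>0$. Put $\varsigma=\sqrt{s^2+\kappa t}$ and $U_t(u)=\Phi(u/\varsigma-r)$. For $0<z\le1$, write $w=u/\varsigma-r$ and $\zeta=z/\varsigma\le3r$. The inequality $e^y-1\ge y$ gives

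$$\frac{U_t(u+z)-U_t(u)-zU_t'(u)}{z^2}=\frac{\varphi(w)}{z^2}\int_0^\zeta\big(e^{-wy-y^2/2}-1\big)dy\ge-\frac{\varphi(w)(w+\zeta/3)}{2\varsigma^2}.$$

The last expression is at least $-\varphi(w)(w+r)/(2\varsigma^2)=\kappa^{-1}\partial_tU_t(u)$. Integrating against $\rho$ over $(0,1]$, we get $\mathcal AU_t\ge\partial_tU_t$, where $\mathcal A$ generates the Lévy process $L_t^+$ with $L_1^+=L^+$. Thus $\mathbb EU_{1-t}(u+L_t^+)$ is nondecreasing in $t$, and

$$\mathbb E\Phi\big((u+L^+)/s-r\big)\ge\Phi\big(u/\sqrt{s^2+\kappa}-r\big),\qquad u\in\mathbb R .$$

*Negative jumps.* Unless it vanishes, $L^-/\sqrt{s^2+\kappa}$ has the form $m-N$, with $N$ as in Lemma 2.3. Put $\alpha=\Phi(-r)$. It remains to show that, for every $\beta$,

$$\sum_k\Phi(m-s_k-r)p_k(m)\ge\alpha. \tag{2.4}$$

Define $a_k$ by $\mathbb E\Phi(G_k-a_k)=\alpha$. Then $r=a_0<a_1<\cdots$, and $a_k\ge s_k+r$ by Lemma 2.2. Let

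$$A_k(u)=\mathbb E\big[\Phi(G_k-a_k)-\alpha;\ G_k\le u\big],$$

$$\Delta_k(u)=[\Phi(u-a_k)-\alpha]p_k(u)-A_k(u)+A_{k+1}(u).$$

We have $\Delta_k(0)=\Delta_k(\infty)=0$, and (2.2) gives

$$\Delta_k'(u)=f_{k+1}(u)\varphi(u-a_k)\Big[\beta_{k+1}-\int_0^{a_{k+1}-a_k}e^{(u-a_k)y-y^2/2}\,dy\Big].$$

The bracket decreases in $u$, so $\Delta_k\ge0$. Sum over $k$, using $A_0=0$ and $A_k(m)\to0$. This gives $\sum_k\Phi(m-a_k)p_k(m)\ge\alpha$, which implies (2.4) and hence (2.3).

*The last assertion.* Letting $s\to0$ in (2.3) gives $\mathbb P\{L_\rho\ge0\}\ge\alpha$. This suffices if $L_\rho$ has no atom. An infinitely divisible law with an atom has no normal component and a finite Lévy measure [13, Theorem 27.4]. In that case $L_{\delta\rho}$ is a positive constant minus a compound Poisson variable of intensity $O(\delta)$. Therefore

$$\mathbb P\{L_\rho>0\}\ge\mathbb P\{L_{(1-\delta)\rho}\ge0\}\,\mathbb P\{L_{\delta\rho}>0\}\ge\alpha(1-O(\delta)).$$

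Let $\delta\to0$ and take $r=6/13$. □

*Proof of Proposition 2.1.* We may assume $a\ge0$. Put $V=\eta^2+2a\eta$ and $\Gamma(v)=\Phi^{-1}(\mathbb P\{V\le v\})$ for $v>-a^2$. Ehrhard's inequality [14] says that $\Phi^{-1}(\mathbb P\{\eta\in A\})$ is concave under Minkowski convex combinations of intervals $A$. Since $V$ is a convex function of $\eta$, the function $\Gamma$ is concave.

Define $r$ by $\Phi(-r)=\mathbb P\{\eta^2\ge x\}<0.3174$, so that $r>6/13$. We claim that

$$\Gamma(x)\le r,\qquad \Gamma(2/3)\ge0. \tag{2.5}$$

For $v>0$ we have $\{V\le v\}=\{-q\le\eta\le p\}$, where $p=\sqrt v\,e^{-\tau}$, $q=\sqrt v\,e^{\tau}$ and $\sqrt v\sinh\tau=a$. Moreover,

$$\partial_\tau\mathbb P\{V\le v\}=q\varphi(q)-p\varphi(p)\quad\text{has the sign of}\quad2\tau-v\sinh2\tau. \tag{2.6}$$

For $v=x\ge1$ this is nonpositive, which proves the first claim. For $v=2/3$, we use $pq=2/3$, $p^2\le2/3$ and the convexity of $\Phi(-u)$ on $u\ge0$:

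$$\Phi(p)-\frac12\ge\varphi(0)\,p\Big(1-\frac{p^2}6\Big)\ge\frac{16\varphi(0)}{27q},\qquad\Phi(-q)\le\frac1{2q}\int_0^{2q}\Phi(-u)\,du\le\frac{\varphi(0)}{2q}.$$

This proves the second claim.

Put $s=1/\Gamma'(x)$. Concavity and (2.5) give $1/s\le r/(x-2/3)\le3r$ and $\Gamma(x-u)\le r-u/s$. Hence $\mathbb P\{V\ge x-u\}\ge\Phi(u/s-r)$ for all real $u$, the case $x-u\le-a^2$ being trivial. Substitute $u=L_\rho$ and apply Lemma 2.4. □

## 3. Proofs

We normalize so that $\mu=0$ and $\sigma=1$. Put $Y=1-X^2$ and $Y_i=1-X_i^2$. Then $Y\le1$, $\mathbb EY=0$, and

$$W\overset{\rm def}=1+(n-1)T=\sum_{i=1}^nY_i+\frac{S^2}n,\qquad S=\sum_{i=1}^nX_i. \tag{3.1}$$

*Proof of Theorem 1.2.* Let $y\ge0$ and $x=1+y$. The upper estimate in (1.4) follows from (1.2). For the lower one, note that $W\ge x$ implies $nT\ge y$. Let the law of $X$ depend arbitrarily on $n$. It suffices to find, within any subsequence, a further one along which

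$$\liminf\mathbb P\{W\ge x\}\ge\mathbb P\{\eta^2\ge x\}. \tag{3.2}$$

We may assume that one of the following two cases holds.

(i) *The sequence $n\mathbb E\ell(Y)$ tends to infinity.* Choose $b=b_n$ with $n\mathbb E\ell(Y/b)=1$. Then $b\to\infty$, because $\ell(z/b)\ge\ell(z)/b^2$ for $b\ge1$. Along a subsequence, the probability measures $n\ell(z)\mathbb P\{Y/b\in dz\}$ converge to a probability measure $\rho$ on $[-\infty,0]$.

Since $\mathbb EY=0$, the quantity $n(\mathbb Ee^{i\theta Y/b}-1)$ tends to (2.1). So $(\sum Y_i-x)/b$ converges in law to $L_\rho$. By (3.1) and Lemma 2.4,

$$\liminf\mathbb P\{W\ge x\}\ge\mathbb P\{L_\rho>0\}\ge\Phi(-6/13)>\mathbb P\{\eta^2\ge x\}.$$

(ii) *The sequence $n\mathbb E\ell(Y)$ is bounded.* Along a subsequence,

$$n\ell(z)\mathbb P\{Y\in dz\}\to\rho,\qquad\sqrt n\,\mathbb E[XY;|Y|\le1]\to2a,$$

the second sequence being bounded by the Cauchy–Schwarz inequality. Fix $0<\delta\le1$. On $\{|Y|>\delta\}$ the ratio $|X|/\ell(Y)$ is bounded, so

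$$\mathbb E[|X|;|Y|>\delta]=O(1/n). \tag{3.3}$$

Thus $\sqrt n\,\mathbb E[XY;|Y|\le\delta]\to2a$ as well, and Cauchy–Schwarz gives $4a^2\le\rho([-\delta,\delta])$. Hence removing mass $4a^2$ from $\rho$ at the origin leaves a nonnegative measure $\rho'$.

Next, $\mathbb E|X^2-1|\to0$, so Lindeberg's condition holds and $n(\mathbb Ee^{i\tau X/\sqrt n}-1)\to-\tau^2/2$. As before, $n(\mathbb Ee^{i\theta Y}-1)$ tends to (2.1). Finally,

$$n\,\mathbb E(e^{i\theta Y}-1)(e^{i\tau X/\sqrt n}-1)\to-2a\theta\tau .$$

Indeed, $\{|Y|>1\}$ contributes $O(n^{-1/2})$ by (3.3). On $\{|Y|\le1\}$ the product of the brackets is $-\theta\tau XY/\sqrt n+O(Y^2/\sqrt n+|Y|/n)$.

Adding these three limits shows that $(\sum Y_i,S/\sqrt n)$ converges in law to $(L_{\rho'}+2a\eta,\eta)$. Therefore $W$ converges in law to $\eta^2+2a\eta+L_{\rho'}$, which has no atoms. Proposition 2.1 yields (3.2).

Now let $y<0$, so that $x=1+y<1$. Give $X$ the mean-zero law on the two roots of $1-z^2=2az/\sqrt n$. Its variance is $1$, and $W=2aS/\sqrt n+S^2/n$ converges in law to $V=\eta^2+2a\eta$. If $0<x<1$, then (2.6) gives $\mathbb P\{V\ge x\}<\mathbb P\{\eta^2\ge x\}$ for small $a>0$. If $x\le0$, the same holds whenever $a^2>-x$. So (1.4) fails. □

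For Theorem 1.1 we compare Laplace transforms. Write $\psi(z)=e^z-1-z$.

**Proposition 3.1.** *After replacing $X$ by $-X$ if necessary, we have*

$$\mathbb Ee^{\theta X+hY}\ge\cosh\theta\qquad\text{simultaneously for all }0\le2\theta\le h\le2 .$$

*Proof.* Write $X=\varepsilon(1+u)$, with $\varepsilon=\pm1$ and $u=|X|-1$. Then $Y=-2u-u^2$. Changing the signs of both $X$ and $\varepsilon$ if necessary, we may assume $\mathbb E\varepsilon Y\ge0$. We have $\theta X+hY=\theta\varepsilon+R$, where $R=\theta\varepsilon u+hY$. We claim that

$$\psi(R)\ge\tfrac14\psi(-2\theta\varepsilon)u^2. \tag{3.4}$$

If $\varepsilon=1$, the right side is at most $h^2u^2/8$. If $\varepsilon=-1$, it is at most $\psi(h)u^2/4\le h^2u^2/2$.

For $u\le0$ we have $R\ge|u|(h-\theta\varepsilon)\ge0$, and (3.4) follows from $\psi(R)\ge R^2/2$. For $u>0$ we have $R\le-z$ with $z=hu(1+u)$. Since $2+z\le2(1+u)^2$,

$$\psi(R)\ge\psi(-z)\ge\frac{z^2}{2+z}\ge\frac{h^2u^2}2 .$$

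This proves (3.4).

Put $w=\theta\varepsilon e^{\theta\varepsilon}-\varepsilon\sinh\theta=\frac12e^{\theta\varepsilon}\psi(-2\theta\varepsilon)$. By (3.4),

$$e^{\theta X+hY}\ge e^{\theta\varepsilon}(1+R)+\frac{wu^2}2=\cosh\theta+X\sinh\theta+\Big(he^{\theta\varepsilon}-\frac w2\Big)Y .$$

The last bracket has the form $A+B\varepsilon$ with nonrandom $A$ and $B$, where

$$B=h\sinh\theta-\tfrac12(\theta\cosh\theta-\sinh\theta)\ge(h-\theta/2)\sinh\theta\ge0 .$$

Take expectations and use $\mathbb EX=\mathbb EY=0\le\mathbb E\varepsilon Y$. □

*Proof of Theorem 1.1.* By Chebyshev's inequality, $\mathbb P\{|X|\le\sqrt2\}\ge1/2$, so some interval of length $1$ has probability at least $1/6$. If all observations fall in it, then $\widehat\sigma^2\le1/2$. Thus $P_n(0)\ge6^{-n}$, and together with (1.5) this gives

$$c_0\overset{\rm def}=\inf_{n\ge2}P_n(0)>0. \tag{3.5}$$

This settles $t=0$. Let $0<t\le1/16$, and define $I$ by

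$$e^{-I}=H(\sqrt t;1/2)=\inf_{\theta>0}e^{-\theta\sqrt t}\cosh\theta .$$

Since $I=\sum_{j\ge1}t^j/(2j(2j-1))$, we have $t/2\le I\le t$.

*Change of measure.* Choose the sign of $X$ as in Proposition 3.1, which does not affect $T$. For $0\le h\le2$, that proposition with $\theta=2h\sqrt t$ gives

$$M(h)\overset{\rm def}=\mathbb E\exp\big\{h\big(1-t-(X-\sqrt t)^2\big)\big\}\ge e^{-2ht}\cosh(2h\sqrt t)\ge e^{-I}.$$

Also $M(0)=1$, $M'(0+)=-2t<0$ and $M(2)\ge e^{-4t}(1+8t)>1$. So $M$ attains its minimum $e^{-K}$ at some $h\in(0,2)$, and $0<K\le I$. For this $h$ put $D=h(1-t-(X-\sqrt t)^2)$. Then

$$D\le2,\qquad\mathbb Ee^D=e^{-K},\qquad\mathbb EDe^D=0,\qquad\mathbb E\psi(D)\le2ht\le4t. \tag{3.6}$$

Under $\mathbb Q$, let the observations be i.i.d. with density $e^{K+D}$ relative to the law of $X$. Put $\Sigma=D_1+\dots+D_n$, so that $d\mathbb P=e^{-nK-\Sigma}d\mathbb Q$ and $\mathbb E_{\mathbb Q}D=0$. For $z\le2$ and $j=2,3$ we have $|z|^je^z\le C\psi(z)$. Hence

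$$\tau^2\overset{\rm def}=\mathbb E_{\mathbb Q}D^2\le Ct,\qquad\mathbb E_{\mathbb Q}|D|^3\le Ct. \tag{3.7}$$

The variance of $X$ under $\mathbb Q$ is at most $\mathbb E_{\mathbb Q}(X-\sqrt t)^2=1-t$. Applying (3.5) to the new law gives $\mathbb Q\{\widehat\sigma^2\le1-t\}\ge c_0$. By Chebyshev's inequality, $\mathbb Q\{\Sigma>\tau\sqrt{2n/c_0}\}\le c_0/2$. Therefore

$$\mathbb P\{T\ge t\}\ge\tfrac12c_0\exp\{-nK-C\sqrt{nt}\}. \tag{3.8}$$

*The case $K\le t/4$.* The exponent in (3.8) is at least $-nI+nt/4-C\sqrt{nt}\ge-nI-C^2$. The lower bound in (1.3) follows.

*The case $K>t/4$.* By (3.6), $\mathbb E(1-e^D+De^D)=1-e^{-K}\ge t/5$. On the other hand,

$$1-e^z+ze^z\le\frac{\psi(z)}{40}+Cz^2e^z,\qquad z\le2,$$

where the first term on the right suffices for $z\le-41$ and the second on $[-41,2]$. So $t/5\le t/10+C\tau^2$, that is, $\tau^2\ge ct$.

By (3.7) and the Berry–Esseen theorem, the distribution function of $\Sigma/(\tau\sqrt n)$ under $\mathbb Q$ is within $C_1/(\tau\sqrt n)$ of $\Phi$, with $C_1$ absolute. Put $C_2=2+(2C_1+1)/\varphi(1)$. If $\tau\sqrt n<C_2$, then $nt\le C$ and (3.8) suffices. Otherwise,

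$$\mathbb Q\{2<\Sigma\le C_2\}\ge\frac{(C_2-2)\varphi(1)-2C_1}{\tau\sqrt n}=\frac1{\tau\sqrt n}.$$

On this event,

$$(n-1)\widehat\sigma^2\le\sum_i(X_i-\sqrt t)^2=n(1-t)-\frac\Sigma h\le(n-1)(1-t).$$

Thus $\mathbb P\{T\ge t\}\ge e^{-nK-C_2}/(\tau\sqrt n)\ge c\,e^{-nI}/\sqrt{nt}$. This completes the lower bound.

*The upper bound.* Let $X=\pm1$ with equal probabilities. By (3.1), $P_n^*(t)\le2\,\mathbb P\{S\ge n\sqrt t\}$. Let $\mathbb E_\theta$ denote expectation after tilting each observation by $e^{\theta X}$, where $\tanh\theta=\sqrt t\le1/4$. The tilted binomial point probabilities are at most $C/\sqrt n$. Hence

$$\mathbb P\{S\ge n\sqrt t\}=e^{-nI}\,\mathbb E_\theta\big[e^{-\theta(S-n\sqrt t)};S\ge n\sqrt t\big]\le e^{-nI}\min\Big\{1,\frac{C}{\sqrt n\,(1-e^{-2\theta})}\Big\}.$$

Since $\theta\ge\sqrt t$, the last inequality in (1.3) follows. □
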